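\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Scattering phase shifts and a lower bound on delay time fluctuations\\
in multichannel ensembles with any integer Dyson index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By following the poles of the reaction matrix we find all scattering ensembles in which the law of the energy-dependent time-delay matrix depends on the average S-matrix only through the transmission coefficient $T$. We assume $M$ equivalent channels, stationary levels with number variance $O(L^{2-\delta})$, and square-integrable i.i.d.\ residue matrices that are independent of the levels and are not all multiples of the identity. The solutions correspond to simple Jordan algebras. Besides the three Dyson classes they contain a new family, with ${\rm Sine}_\beta$ levels for every positive integer $\beta$, which needs $2^{\lceil\beta/2\rceil}$ channels. We obtain the distributions of phase shifts and of partial delay times for all solutions. None has weaker relative fluctuations of these times than Fyodorov and Sommers found in the unitary class at the same $M$ and $T$.
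\end{abstract}
\maketitle

The energy dependence of the S-matrix of an open cavity is conveniently followed through its eigenvalues $e^{i\theta_a}$. The phase shifts $\theta_a$ grow with the energy, and their derivatives $\tau_a=\partial\theta_a/\partial E$, the phaseshift times or partial delay times, tell how long a wave stays inside. For a chaotic cavity these quantities fluctuate strongly and call for a statistical description.

Such a description can start from a random Hamiltonian \cite{VWZ} or from invariance requirements on the S-matrix itself \cite{MPS}; see \cite{review} for a recent review. Taking the first route, Fyodorov and Sommers \cite{FS} found the correlations of phase shifts and the distribution of $\tau_a$ for the Gaussian Unitary Ensemble (GUE) with $M$ equivalent channels. They noticed that the distribution involves the transmission coefficient $T=1-|\av{S_{aa}}|^2$ but not the phase of $\av{S_{aa}}$.

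Behind this observation lies a conjecture of Wigner \cite{Wigner}: at perfect coupling, multiplying $S(E)$ by a constant phase does not change its statistics. It was applied to delay times in \cite{GMB}, and Brouwer, Frahm and Beenakker \cite{BFB} established its matrix version for the Dyson classes $\beta=1,2,4$. The partial delay times are known in all three classes at any coupling \cite{SZZ,SFS}. With a single channel the invariance allows every real $\beta>0$, as follows from the work of Forrester and Rains \cite{FR} and of Najnudel and Vir\'ag \cite{bead}. With several coupled channels we know of no example outside the three classes, and of no result that limits the possibilities.

In this paper we determine how far the distributions of \cite{FS} extend if one keeps this invariance and the independence of levels and residues, and assumes nothing about symmetry, Gaussian amplitudes or level repulsion. Once the S-matrix is not a scalar, $\beta$ has to be an integer. Every positive integer occurs, however. For example, there is an invariant four-channel ensemble with $\beta=3$.

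We measure energies in units of the mean spacing of distinct levels and write
\begin{equation}\label{model}
S_0(z)=\frac{I+iK(z)}{I-iK(z)},\qquad
K(z)=\lim_{R\to\infty}\sum_{|E_n|\le R}\frac{\Gamma_n}{E_n-z}.
\end{equation}
An \emph{ensemble} will always mean the following.
\begin{itemize}
\item The levels $E_n$ form a simple stationary point process of unit density. For some $0<\delta\le1$, the variance of their number in an interval of length $L\ge1$ is at most $CL^{2-\delta}$.
\item The residues $\Gamma_n$ are i.i.d.\ nonzero positive semidefinite $M\times M$ matrices, independent of the levels, with $\av{\|\Gamma\|^2}<\infty$ and $\av{\Gamma}=I/\pi$.
\end{itemize}
The rank of $\Gamma_n$ is the degeneracy of the level and is left free. The standard local form of the GUE model has sine-kernel levels and $\Gamma=yy^\dagger/\pi$, with $y$ a standard complex Gaussian vector. We call an ensemble \emph{scalar} if $\Gamma$ is almost surely a multiple of $I$, so that one channel is merely repeated $M$ times.

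Let $\xi(x)$ be the level counting function, measured from the origin, minus $x$. Then $\av{\xi(x)^2}\le C(1+|x|)^{2-\delta}$, and $\xi(x)=o(x)$ almost surely by the ergodic theorem. Summation by parts gives, for $\im z>0$,
\begin{equation}\label{m}
m(z)\equiv\lim_{R\to\infty}\sum_{|E_n|\le R}\frac1{E_n-z}
=i\pi+\int\frac{\xi(x)\,dx}{(x-z)^2}.
\end{equation}
The same argument applies to $K$. Thus $K$ is meromorphic and stationary, $\av{\|K(i)\|}<\infty$, and $S_0(iy)\to0$ as $y\to\infty$. All sums over levels below are symmetric limits of this kind.

Changing the coupling replaces $K$ by $\gamma K+\gamma' I$ with $\gamma>0$ and $\gamma'$ real. Up to a constant phase, the S-matrix becomes
\begin{equation}\label{coupling}
S=(s+S_0)(I+\bar sS_0)^{-1},\qquad |s|<1.
\end{equation}
Its average is analytic in $z$ and independent of ${\rm Re}\,z$. Hence $\av S=sI$ and $T=1-|s|^2$. Let $Q_s(E)=-iS^\dagger\partial S/\partial E$ be the time-delay matrix. We call the ensemble \emph{invariant} if the law of the whole function $Q_s(\cdot)$ depends on $s$ only through $T$. This asks more than the one-point property noticed in \cite{FS}, and it is equivalent to Wigner's condition
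\begin{equation}\label{inv}
e^{2it}S_0(\cdot)\ \text{ has the same law as }\ S_0(\cdot)\quad\text{for all real }t.
\end{equation}
Indeed, rotating $s$ by $e^{-2it}$ has the same effect on $Q_s$ as rotating $S_0$ by $e^{2it}$. For $s\ne0$ the function $Q_s$ also determines $S_0$, since it determines $S$ up to a constant left factor, which is fixed by $S(iy)\to sI$.

To describe the invariant ensembles we need a few facts about Jordan algebras \cite{JNW,FK}. By a Jordan algebra we mean a real linear space $J$ of Hermitian $M\times M$ matrices that contains $I$ and is closed under $\{A,B\}=AB+BA$. It is a direct sum of simple ideals. Each minimal projection $P$ of $J$ lies in one of them and satisfies $PJP=\mathbb RP$. There is a linear functional $\tr$ on $J$ equal to $1$ on every minimal projection.

If $J$ is simple, $I$ is a sum of $r$ orthogonal minimal projections, where $r$ is the rank of $J$, and $\tr=(r/M)\Tr$. We then use this formula for all matrices and put $\det_J\Theta=\exp\tr\log\Theta$. Rank one means $J=\mathbb RI$. For $r\ge2$,
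\begin{equation}\label{dim}
\dim J=r+\beta r(r-1)/2
\end{equation}
with a positive integer $\beta$. For $r\ge3$ the algebra is isomorphic to the real, complex or quaternion Hermitian $r\times r$ matrices, with $\beta=1,2,4$; the exceptional algebra has no realization by matrices. For $r=2$ it is a \emph{spin factor}, spanned by $I$ and matrices $\sigma_0,\dots,\sigma_\beta$ with $\{\sigma_i,\sigma_j\}=2\delta_{ij}I$. Such matrices exist exactly when $M$ is a multiple of $2^{\lceil\beta/2\rceil}$.

Given a simple $J$ with $r\ge2$, put $\nu=r\beta/2$ and $b=\pi\beta/2$. Let $\mu_J$ be the law of $\Gamma=wP$, where $w$ has density proportional to $w^{\nu-1}e^{-bw}$ and $P$ is an independent, uniformly distributed minimal projection. This is the rank-one Wishart law of $J$ \cite[Sec.~VII.2]{FK}, with Laplace transform
\begin{equation}\label{laplace}
\av{e^{-\tr\Theta\Gamma}}={\det}_J(I+\Theta/b)^{-\beta/2},\qquad \Theta\in J,\quad \Theta+bI>0.
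\end{equation}
For $\beta=1,2,4$ it describes Gaussian decay amplitudes. For a spin factor it reads
\begin{equation}\label{spin}
\Gamma=\frac w2\Big(I+\sum_{j=0}^\beta n_j\sigma_j\Big),\qquad n\text{ uniform on the unit sphere of }\mathbb R^{\beta+1},
\end{equation}
and eq.~(\ref{laplace}) expresses the Lorentz invariance of the light-cone measure $w^{\beta-1}dw\,dn$. Let ${\cal E}(J)$ be the ensemble with residue law $\mu_J$ and with ${\rm Sine}_\beta$ levels, that is, the local limit of the circular $\beta$-ensemble \cite{sine}. Our results are as follows.

\smallskip
(I) \emph{For every simple $J$ of rank $r\ge2$ the ensemble ${\cal E}(J)$ is invariant. More generally, $S_0(\cdot)$ and $e^{iA}S_0(\cdot)e^{iA}$ have the same law for every $A\in J$. At a fixed real energy $S_0$ has $r$ distinct phase shifts, each of multiplicity $M/r$, with joint density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$. If $\tau$ is the derivative of a randomly chosen phase shift of $S$, then $u=\pi\beta/\tau$ has density}
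\begin{equation}\label{disu}
{\cal P}(u)=\frac{u^\nu}{\nu!}\int_0^{2\pi}\frac{d\phi}{2\pi}\,\lambda^\nu e^{-u\lambda},\qquad
\lambda=g+\sqrt{g^2-1}\cos\phi,\quad g=\frac2T-1.
\end{equation}

(II) \emph{Every invariant ensemble that is not scalar equals ${\cal E}(J)$ for some simple $J$ of rank $r\ge2$.}

\smallskip
(III) \emph{In every invariant ensemble that is not scalar, the levels are ${\rm Sine}_\beta$ with $\beta$ an integer and $M\ge2^{\lceil\beta/2\rceil}$. The average of any convex function of $\tau/\av\tau$ is at least its GUE value at the same $M$ and $T$. In particular}
\begin{equation}\label{bound}
\frac{\av{\tau^2}-\av\tau^2}{\av\tau^2}\ \ge\ \frac{2M(T^{-1}-1)+1}{M-1}.
\end{equation}
\emph{The bound on $M$ is attained for every $\beta$, and eq.~(\ref{bound}) for every $M\ge2$ and every $T$.}
\smallskip

Here $\nu!$ is Euler's factorial. For integer $\nu$ the integral in eq.~(\ref{disu}) equals $(-d/du)^\nu[e^{-gu}I_0(u\sqrt{g^2-1})]$, so this is the distribution of \cite{FS} with $M$ replaced by $\nu$. The new examples are those of eq.~(\ref{spin}) with $\beta\ne1,2,4$. Scalar ensembles have to be excluded from (III): with $x$ uniform on $[0,1]$, the ensemble $K=I\tan\pi(z-x)$ is invariant and has a constant delay at $T=1$.

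All three statements rest on the motion of the poles under the rotation (\ref{inv}). In any ensemble $S_0$ is analytic and unitary on the real axis. By Rellich's theorem \cite[Chap.~II]{Kato},
\[
S_0(E)=\sum_je^{i\theta_j(E)}P_j(E),
\]
with real-analytic phases and orthogonal projections, no two of the functions $e^{i\theta_j}$ being identical. Take a unit vector $v$ in the range of $P_j(E)$. The function $1-{\rm Re}[e^{-i\theta_j(E)}v^\dagger S_0(z)v]$ is positive and harmonic in the upper half-plane and vanishes at $z=E$. Its normal derivative there is $\theta_j'(E)$, so $\theta_j'>0$ by Hopf's lemma.

The reaction matrix of $e^{2it}S_0$ is $K_t=\sum_j\tan(\theta_j/2+t)P_j$. Each solution of $\theta_j(E)+2t\in\pi+2\pi\mathbb Z$ contributes a pole that moves smoothly with $t$, with residue
\begin{equation}\label{residue}
\Gamma=wP,\qquad w=2/\theta_j'(E),\quad P=P_j(E).
\end{equation}
The crossings of the curves $e^{i\theta_j}$ form a countable set, so only countably many $t$ put a pole at a crossing. In an invariant ensemble the probability of this event does not depend on $t$, and by Fubini's theorem it is zero. Thus \emph{every residue of an invariant ensemble is a multiple of a projection}. Comparing the singular parts in $\partial_tK_t=I+K_t^2$ gives, away from crossings,
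\begin{equation}\label{motion}
\dot E_n=-w_n,\qquad \dot\Gamma_n=\{X_n,\Gamma_n\},\qquad X_n=\sum_{l\ne n}\frac{\Gamma_l}{E_l-E_n}.
\end{equation}
Equations of this kind describe a change of boundary condition in R-matrix theory \cite{LT}. For one channel they are Calogero's goldfish system \cite{Calogero}.

Let us first prove (I). For $A,X\in J$ the map $\Gamma\mapsto XA\Gamma+\Gamma AX$ can be written in terms of anticommutators, so its flow $\Gamma\mapsto e^{tXA}\Gamma e^{tAX}$ preserves $J$. By eq.~(\ref{laplace}) the measure $e^{b\tr\Gamma}\mu_J$ has Laplace transform proportional to $(\det_J\Theta)^{-\beta/2}$. Its image under the flow is therefore the same measure times $e^{-t\beta\tr AX}$. Differentiating at $t=0$ we get, for bounded smooth $h$ with bounded gradient,
\begin{equation}\label{stein0}
\av{\nabla h\cdot(XA\Gamma+\Gamma AX)}=\av{\big(b\tr(A\{X,\Gamma\})-\beta\tr AX\big)h}.
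\end{equation}

Put $N$ levels $x_n$ on a circle of length $N$, with density proportional to $\prod_{n<l}|\sin\frac\pi N(x_n-x_l)|^\beta$, and give them independent residues of law $\mu_J$. Set
\[
c(x)=\frac\pi N\cot\frac{\pi x}N,\qquad K_N(z)=\sum_n\Gamma_nc(x_n-z),\qquad B_N=\frac\pi N\sum_n\Gamma_n.
\]
For fixed $A\in J$ consider the vector field
\[
\dot x_n=-\tr A\Gamma_n,\qquad \dot\Gamma_n=X_nA\Gamma_n+\Gamma_nAX_n,\qquad X_n=\sum_{l\ne n}\Gamma_lc(x_l-x_n).
\]
Minimality gives $\Gamma_nA\Gamma_n=(\tr A\Gamma_n)\Gamma_n$. Together with the identities $-c'=c^2+\pi^2/N^2$ and $c(y-x)[c(x)-c(y)]=c(x)c(y)+\pi^2/N^2$, this yields $\dot K_N=K_NAK_N+B_NAB_N$. For $S_N=(I+iK_N)(I-iK_N)^{-1}$ it follows that
\begin{equation}\label{Sdot}
\dot S_N=i\{A,S_N\}+2i(I-iK_N)^{-1}(B_NAB_N-A)(I-iK_N)^{-1}.
\end{equation}
In the upper half-plane $\|(I-iK_N)^{-1}\|\le1$. Since $B_N\to I$ in mean square, the last term tends to zero in the mean.

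Let $F$ be a polynomial in the entries of $S_N$ and their conjugates at finitely many points of the upper half-plane. We integrate by parts in $\av{\dot F}$. The derivatives in the positions give $\beta\av{F\sum_n\tr AX_n}$. Since $X_n$ does not contain $\Gamma_n$, eq.~(\ref{stein0}) applies to the derivatives in the residues and gives
\[
b\Big\langle F\sum_{n\ne l}c(x_l-x_n)\tr\big(A\{\Gamma_l,\Gamma_n\}\big)\Big\rangle-\beta\Big\langle F\sum_n\tr AX_n\Big\rangle.
\]
The first sum vanishes because $c$ is odd, and the second cancels the contribution of the positions. Level repulsion makes every term integrable. Hence $\av{\dot F}=0$ for each $N$.

As $N\to\infty$ the levels converge locally to ${\rm Sine}_\beta$ \cite{sine}. The variance of their number in an arc of length $L$ is at most $C_\beta\log(2+L)$, uniformly in $N$ and in the limit \cite{var}. For large $R$ and $R\le|x|\le N/2$ we have $|c(x-z)|\le C/|x|$, while $|c'(x-z)|$ and $|c(x-z)-c(x)|$ are at most $C/x^2$. Summation by parts then shows that these levels contribute $O(R^{-1/2})$ to $K_N(z)$ in the mean, uniformly in $N$. So the finite-dimensional laws of $S_N$ converge to those of $S_0$. By eq.~(\ref{Sdot}), the derivative of any polynomial along the flow $S_0\mapsto e^{itA}S_0e^{itA}$ has mean zero. The flow takes polynomials to polynomials, so it preserves all moments of the bounded function $S_0$, and hence its law. The case $A=I$ is eq.~(\ref{inv}).

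At a real energy $S_0$ belongs to the set $\{e^{iA}:A\in J\}$ of unitary elements of $J+iJ$. The transformations just considered generate a group with compact closure that is transitive on this set. So $S_0$ is distributed by its unique invariant probability measure. In terms of $K$ this measure is proportional to $\det_J(I+K^2)^{-\dim J/r}dK$, and $dK$ gives the $r$ eigenvalues of $K$ the weight $\prod_{j<k}|\kappa_j-\kappa_k|^\beta$ \cite[Secs.~X.2 and VI.2]{FK}. Substituting $\kappa=\tan(\theta/2)$ and using eq.~(\ref{dim}) gives the stated law of the phase shifts.

For the delay times we follow the idea of \cite{GMB,SZZ,SFS}. Average a function $\Phi(\theta,\theta')\ge0$, periodic in $\theta$, over $0\le E\le1$, and change the variable from $E$ to $\theta$ along each curve. By invariance the passages through any phase have the statistics of the poles, for which eq.~(\ref{residue}) holds with $P$ of rank $M/r$. Therefore
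\[
\Big\langle\frac1M\sum_{a=1}^M\Phi(\theta_a,\theta_a')\Big\rangle=\frac1r\int_0^{2\pi}d\theta\,\av{\frac w2\,\Phi\Big(\theta,\frac2w\Big)}.
\]
Let $G_\alpha$ denote a Gamma variable of shape $\alpha$ and unit scale. We see that $\theta$ is uniform and that $\pi\beta/\theta'$ is an independent copy of $G_{\nu+1}$. The map (\ref{coupling}) multiplies $\theta'$ by $T/|1+\bar se^{i\theta}|^2=1/\lambda$, so
\begin{equation}\label{product}
u=\lambda G_{\nu+1},\qquad \av\tau=2\pi/r.
\end{equation}
The density of $\lambda$ is $\pi^{-1}(2g\lambda-\lambda^2-1)^{-1/2}$. The substitution $\lambda\to1/\lambda$ turns the density of the product into eq.~(\ref{disu}), which completes (I).

We now turn to (II), and fix an invariant ensemble that is not scalar. The plan is to extract from eq.~(\ref{motion}) one identity for a single residue and one for a pair. The first is in the spirit of the argument that independent velocities force a stationary gas to be Gibbsian \cite{OVY}. The second produces the Jordan algebra; compare the characterization of Wishart laws by quadratic variance functions \cite{Casalis}.

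A test function $h$ will be a smooth function of a Hermitian matrix that is constant outside a compact set. It is centered if $\av{h(\Gamma)}=0$. Let $D_Ah$ be its derivative in the direction $\{A,\Gamma\}$. Take a bounded open interval $U$ and a smooth $\varphi$ compactly supported in $\{x_1<\dots<x_q\}\subset U^q$. Take also a smooth compactly supported $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $U$. If $U$ contains exactly $q$ levels $x_1<\dots<x_q$, with residues $\Gamma_1,\dots,\Gamma_q$, put
\[
f=\varphi(x_1,\dots,x_q)\prod_{E_l\notin U}\big(1-\psi(E_l)\big),\qquad F=f\prod_{a=1}^qh_a(\Gamma_a).
\]
Otherwise put $f=F=0$.

The cutoffs make $F$ bounded and smooth along the motion of the poles. On its support each $x_a$ keeps a fixed distance from all other levels. Comparing $X_a$ term by term with the Hermitian part of $K(i)$, and using $\sum_l\|\Gamma_l\|/(1+E_l^2)\le\Tr\im K(i)$, we get $|\dot F|\le C\|K(i)\|$. We may therefore average the equality $F(K_1)-F(K_0)=\int_0^1\dot F(K_t)\,dt$, and invariance gives $\av{\dot F}=0$.

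Now average over the residues at fixed levels. Write $Y_a=\sum_{E_l\ne x_a}(E_l-x_a)^{-1}$, so that $X_a$ has mean $Y_aI/\pi$. If $h_a=h$ is centered and the other factors equal $1$, we obtain
\begin{equation}\label{one}
\pi\av{wh}\av{\partial_af}=\av{D_Ih}\av{fY_a}.
\end{equation}
Next take $q=2$ with both factors $h,h'$ centered. Then only the mutual interaction of the two poles survives. It enters $X_1$ and $X_2$ with opposite signs and has the common factor $\av{f/(x_2-x_1)}$, which is positive for a suitable $f$. With $A_h=\av{\Gamma h}$ we find
\begin{equation}\label{two}
\av{D_{A_{h'}}h}=\av{D_{A_h}h'}.
\end{equation}

The width $w$ cannot be constant. If it were, $\Tr\Gamma_n$ would stay constant along the motion, and so $\Tr\Gamma_nX_n=0$. Given the levels and $\Gamma_n$, this is a sum of independent terms, each of which must then be constant. Thus $\Tr\Gamma\Gamma'=\Tr\Gamma/\pi$ for all $\Gamma,\Gamma'$ in the support of the residue law. Taking $\Gamma'=\Gamma$ gives $w=1/\pi$. Then $\av P=I$, so $P=I$ and the ensemble is scalar.

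Consequently some centered $h$ has $\av{wh}\ne0$. By eq.~(\ref{one}) there is a real number $\beta$ with $\av{\partial_af}=\beta\av{fY_a}$ for all $f$ and $a$. The products over $E_l\notin U$ form a multiplicative family that generates the events outside $U$. Hence the same identity holds conditionally on the outside levels and on $q$. It is a first-order system on the connected set $x_1<\dots<x_q$, whose only normalized solution is the density
\begin{equation}\label{gibbs}
\text{const}\times\prod_{a<a'}|x_a-x_{a'}|^\beta\prod_ae^{-\beta V(x_a)},\qquad V'(x)=\sum_{E_l\notin U}\frac1{E_l-x}.
\end{equation}
These are the equilibrium equations of the log-gas \cite{DLR}. For $q=1$ the function $Y_1=V'(x_1)$ is strictly increasing, so it cannot vanish almost surely, and $\av{fY_1}\ne0$ for some $f$. Returning to eq.~(\ref{one}) we get, for every test function,
\begin{equation}\label{steinI}
\av{D_Ih}=\pi\beta\av{(w-\av w)h}.
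\end{equation}
Because $\Gamma$ has second moments, identities of this form extend by truncation to linear $h$. The choice $h=\Tr\Gamma$ shows that $\beta\ne0$.

Let $\Sigma$ be the support of the residue law and $J$ its real linear span. It contains $I=\pi\av\Gamma$. If a linear function $h$ is constant on $\Sigma$, eq.~(\ref{steinI}) shows that the constant is zero. The matrices $A_h$ with $h$ centered therefore have the same orthogonal complement as $J$, and so they fill $J$. For $A=A_{h'}$ define the linear function $\ell_A(B)=\av{D_Bh'}$, and put $\bar\ell_A=\ell_A-\av{\ell_A}$. Then eq.~(\ref{two}) says that
\begin{equation}\label{steinA}
\av{D_Ah}=\av{\bar\ell_Ah}\qquad\text{for all }A\in J\text{ and all test functions }h.
\end{equation}

Let $\Lambda_t\Gamma=e^{tA}\Gamma e^{tA}$. For compactly supported $h\ge0$ the function
\[
h_t=(h\circ\Lambda_t)\exp\Big(-\int_0^t\bar\ell_A\circ\Lambda_{t'}\,dt'\Big)
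\]
satisfies $\partial_th_t=(D_A-\bar\ell_A)h_t$. By eq.~(\ref{steinA}) its mean does not depend on $t$, so $\Lambda_t\Sigma=\Sigma$. Differentiating in $t$ gives $\{A,\Gamma\}\in J$ for $\Gamma\in\Sigma$. Hence \emph{$J$ is a Jordan algebra}.

The same invariance of $\Sigma$ shows that the projection in $\Gamma=wP$ is minimal in $J$. Indeed, suppose $P=P_1+P_2$ with nonzero orthogonal projections of $J$. Then $A=P_1$ moves $\Gamma$ to $w(e^{2t}P_1+P_2)$, which is not a multiple of a projection. It follows that $w=\tr\Gamma$, and by eq.~(\ref{steinI}) we may take $\ell_I=\pi\beta\tr$.

The other functions $\ell_A$ follow from the fact that $D_A$ and $D_I$ commute. For compactly supported $h$, two applications of eq.~(\ref{steinA}) give
\[
\av{D_AD_Ih}=\av{(\bar\ell_I\bar\ell_A-2\ell_A)h},\qquad
\av{D_ID_Ah}=\av{(\bar\ell_A\bar\ell_I-D_A\ell_I)h}.
\]
Thus $2\ell_A=D_A\ell_I$ on $\Sigma$. With $b=\pi\beta/2$ this means
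\begin{equation}\label{stein}
\av{D_Ah}=\av{\big(b\tr\{A,\Gamma\}-\beta\tr A\big)h},\qquad A\in J.
\end{equation}

Suppose $J=J_1\oplus J_2$ with nonzero ideals. By minimality $\Sigma\subset J_1\cup J_2$, and $\Sigma$ has nonzero points in both. Let $A$ be the unit of $J_1$, and let $h\ge0$ be concentrated near a nonzero point of $\Sigma\cap J_2$. Then eq.~(\ref{stein}) reads $0=-\beta\av h\tr A$, which is impossible. So $J$ is simple, and $r\ge2$ because the ensemble is not scalar.

With $h=\tr A\Gamma$, eq.~(\ref{stein}) becomes
\[
2\tr A^2=\pi^2\beta\av{(\tr A\Gamma)^2}-\beta(\tr A)^2.
\]
For $A=I$ this is $2r=\pi^2\beta\av{w^2}-\beta r^2$. Summed over an orthonormal basis of $J$, with $\tr\Gamma^2=w^2$, it is $2\dim J=\pi^2\beta\av{w^2}-\beta r$. The difference is eq.~(\ref{dim}). \emph{The exponent $\beta$ in eq.~(\ref{gibbs}) is therefore the positive integer attached to $J$.}

Finally take $h=e^{-\tr\Theta\Gamma}$ with $\Theta>0$ in $J$. Then eq.~(\ref{stein}) gives $\{\Theta+bI,\av{\Gamma h}\}=\beta\av hI$, whose only solution is $\av{\Gamma h}=\frac\beta2(\Theta+bI)^{-1}\av h$. The left side is minus the gradient of $\av h$ in $\Theta$. Integrating, we arrive at eq.~(\ref{laplace}), so the residues have law $\mu_J$.

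It remains to identify the levels. We use a theorem of Bourgade and Huang \cite[Theorem~1.5]{BH}, rescaled to unit density. Let $\beta>0$ be rational, and let $m$ be a random Nevanlinna function whose measure is a point configuration. Suppose that $m(z)$ has moments of all orders and that
\begin{equation}\label{loop}
\av{\Big[\frac\beta2\big(m(z)^2+\pi^2\big)+\Big(1-\frac\beta2\Big)m'(z)\Big]H}
=\Big\langle\sum_n\frac1{E_n-z}\frac{\partial H}{\partial E_n}\Big\rangle
\end{equation}
for all products $H=m(z_1)\cdots m(z_p)$, $p\ge0$, and all nonreal arguments. Then the configuration is ${\rm Sine}_\beta$.

We first derive eq.~(\ref{loop}) for smooth functions $H$ of finitely many $m(z_j)$ that are bounded and have bounded gradient. For smooth compactly supported $v$, integration by parts in eq.~(\ref{gibbs}) gives
\begin{equation}\label{preloop}
\Big\langle\Big[\frac\beta2Z_v+\Big(1-\frac\beta2\Big)\sum_nv'(E_n)\Big]H+\sum_nv(E_n)\frac{\partial H}{\partial E_n}\Big\rangle=0.
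\end{equation}
Here $Z_v=\sum_{n,l}k_v(E_n,E_l)$, with $k_v(x,y)=[v(x)-v(y)]/(x-y)$ and $k_v(x,x)=v'(x)$. Put $j_v(x)=\lim_{L\to\infty}\int_{-L}^Lk_v(x,y)\,dy$. The integral of $k_v$ over $[-L,L]^2$ tends to zero, so summation by parts gives
\begin{equation}\label{Z}
Z_v=\iint\partial_x\partial_yk_v(x,y)\,\xi(x)\xi(y)\,dx\,dy-2\int j_v'(x)\,\xi(x)\,dx.
\end{equation}

Let $\im z>0$; the other case follows by conjugation. For $v=(x-z)^{-1}$, eq.~(\ref{m}) shows that the right side of eq.~(\ref{Z}) equals $-(m(z)^2+\pi^2)$. In eq.~(\ref{preloop}) we use $v=\chi(x/R)/(x-z)$, where $\chi$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The omitted part is $R^{-1}\omega(x/R)$, with $\omega(x)=[1-\chi(x)]/(x-z/R)$. The function $\omega$ is smooth and equals $(x-z/R)^{-1}$ for $|x|\ge2$. Uniformly in large $R$ we thus have
\[
|\partial_x\partial_yk_\omega|\le\frac C{(1+x^2)(1+y^2)},\qquad |j_\omega'|\le\frac C{1+x^2}.
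\]
By the bound on $\av{\xi^2}$, the omitted part contributes $O(R^{-\delta})$ and $O(R^{-\delta/2})$ in the mean to the two terms of eq.~(\ref{Z}). The other sums in eq.~(\ref{preloop}) converge by domination, and eq.~(\ref{loop}) follows for bounded $H$.

The moments come from the equation itself, as in \cite{BMP,BH}. Put $\eta=m(z)-i\pi$, so that $m^2+\pi^2=\eta(m+i\pi)$, and choose
\[
H=\bar\eta\rho,\qquad \rho=\frac{(1+|\eta|^2)^p}{(1+\epsilon|\eta|^2)^{p+1}}.
\]
Then $|\nabla H|\le C_p\rho$. Both $|m'(z)|$ and $\sum_n|E_n-z|^{-3}$ are at most $C_z\im m(z)$. The imaginary part of eq.~(\ref{loop}) therefore gives
\[
\av{(\pi+\im m)|\eta|^2\rho}\le C\av{(\pi+\im m)(1+|\eta|)\rho},
\]
where both sides are finite and $C$ does not depend on $\epsilon$. The part of the right side where $C(1+|\eta|)\le|\eta|^2/2$ is absorbed by the left side, and the rest is bounded. Letting $\epsilon\to0$ shows that all moments of $m(z)$ are finite. By truncation eq.~(\ref{loop}) extends to polynomial $H$. Since $\beta$ is a positive integer, the quoted theorem applies and (II) is proved.

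The bounds (III) now follow quickly. Two orthogonal minimal projections of $J$ span a space of dimension $2M/r$. The part of $J$ acting on that space is a spin factor with the same $\beta$ \cite[Chap.~IV]{FK}. Hence
\begin{equation}\label{channels}
M\ \ge\ r\,2^{\lceil\beta/2\rceil-1}\ \ge\ r\beta/2=\nu.
\end{equation}
In particular $M\ge2^{\lceil\beta/2\rceil}$, and the ensembles (\ref{spin}) attain this value.

By eq.~(\ref{product}), $\tau/\av\tau$ has the law of $\nu/(\lambda G_{\nu+1})$. With $\zeta_\nu=G_\nu/\nu$, any convex $\Phi$ therefore satisfies
\[
\av{\Phi(\tau/\av\tau)}=\av{\zeta_\nu\,\Phi\big(1/(\lambda\zeta_\nu)\big)},
\]
and the expression averaged on the right is convex in $\zeta_\nu$. Since $\nu\le M$, we can write $G_M=G_\nu+G_{M-\nu}$ with independent terms. The mean of $\zeta_\nu$ given $G_M$ is then $\zeta_M$. By Jensen's inequality the average is at least its value at $\nu=M$, which is that of the GUE. The relative variance equals $[2\nu(T^{-1}-1)+1]/(\nu-1)$ for $\nu>1$ and is infinite for $\nu=1$. This gives eq.~(\ref{bound}). By eq.~(\ref{channels}), equality holds only for $\beta=2$, $M=r$ and for $\beta=4$, $M=2r$, the unitary and symplectic classes.

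In conclusion, we have found all non-scalar ensembles with independent levels and residues, under the stated variance conditions, whose time-delay process depends on the coupling through $T$ alone. They share the delay time law of \cite{FS}, with an effective channel number $\nu$ that never exceeds $M$. Nondegenerate levels allow only $\beta=1,2$, and three or more distinct phase shifts allow only $\beta=1,2,4$. With two distinct phase shifts every positive integer $\beta$ is possible, at the price of a degeneracy growing exponentially with $\beta$. We have not computed the correlations of phase shifts at different energies for this family, nor constructed its dependence on an external parameter.

\end{document}
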